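# Sharp Iteration Lower Bounds for Alternating Algorithms in ReLU-based Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU-based matrix decomposition approximates a non-negative matrix $M$ by $\max(0,UV)$ with a small inner dimension $r$. It is intended for data whose stable rank $\operatorname{sr}(M)=\|M\|_F^2/\|M\|_2^2$ is far larger than $r$. We show that a broad class of alternating algorithms is slow on every such matrix. Consider any method that updates the slack variable exactly and whose factor updates, in total, do not increase the objective. The regularizers may be any non-negative functions, and the initial product and penalty are assumed to be no larger than the data. For $r\ge3$, such a method needs $\Omega(\operatorname{sr}(M)^{(r+2)/(r-2)}/r)$ iterations to reach relative error $1/2$. For $r=2$ the number is exponential in $\operatorname{sr}(M)$. The same orders hold for the accelerated alternating partial Bregman (AAPB) algorithm of Wang, Qu, Cui and Han with convex regularizers, extrapolation parameters bounded away from one, and a sufficiently small initial product and penalty. The exponent is optimal for every fixed $r\ge3$: unregularized AAPB attains it on the identity matrix from a suitable unbalanced start. At rank three, its best-case iteration count on the $n\times n$ identity is therefore $\Theta(n^5)$. The main tool is a dimension-free interpolation inequality for low-rank matrices.

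## 1 Introduction

Low-rank approximation replaces a matrix $M\in\mathbb R^{m\times n}$ by a matrix of small rank $r$. The truncated singular value decomposition (TSVD) explains at most $r\|M\|_2^2$ of the energy $\|M\|_F^2$. It is therefore ineffective when the stable rank
$$\operatorname{sr}(M):=\|M\|_F^2/\|M\|_2^2$$
is much larger than $r$. This is common for sparse data. A binary $n\times n$ matrix with $s$ ones in each row and column has stable rank $n/s$.

For non-negative sparse data, Saul [2] proposed the nonlinear matrix decomposition (NMD) $M\approx X_+:=\max(0,X)$ with $\operatorname{rank}X\le r$. Its standard illustration is the identity $I_n$, which has an exact decomposition of rank three for every $n$. Building on the slack-variable formulations of [2, 3, 4], Wang, Qu, Cui and Han [1] considered the regularized model
$$\min_{U,V,W}\ \tfrac12\|W-UV\|_F^2+H_1(U)+H_2(V)\quad\text{s.t.}\quad\max(0,W)=M,\tag{1}$$
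where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{r\times n}$. Their algorithm, NMD-AAPB, alternates a closed-form update of $W$ with an extrapolated Bregman step in $(U,V)$. They bound the smallest Bregman distance between consecutive iterates by $\mathcal O(1/K)$ after $K$ iterations. Gillis, Porcelli and Seraghiti [5] proved stationarity of limit points for block coordinate descent (BCD) and for an extrapolated variant.

These results concern stationarity. The quantity used to judge a decomposition, and to stop the algorithm in [1], is the relative error
$$\mathrm{Tol}_K:=\|M-X^K_+\|_F/\|M\|_F,\qquad X^K:=U^KV^K.$$
We ask how fast this error can decrease.

The closest earlier results are of two kinds. Dragomir et al. [6] proved an $\Omega(1/K)$ lower bound for Bregman methods, using a worst-case convex function and kernel. That bound does not apply to a given instance of (1). On the matrix side, Dröge et al. [7] built ReLU decompositions of permutation matrices from spherical codes, and Saul et al. [8] observed that the usual rank-three decomposition of $I_n$ has nuclear norm of order $n^3$. These are statements about particular decompositions. We know of no earlier iteration lower bound for (1) that holds for every data matrix. Table 1 summarizes the comparison.

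**Table 1.** Related results.

| Work | Instances | Quantity | Result |
|---|---|---|---|
| [1] | every $M$ | Bregman step length | upper bound $\mathcal O(1/K)$ |
| [5] | every $M$ | limit points | stationarity |
| [6] | worst-case convex problem | objective gap | lower bound $\Omega(1/K)$ |
| [8] | one decomposition of $I_n$ | nuclear norm | order $n^3$ |
| This paper | every $M$, every small start | relative error | lower bound, attained by $I_n$ |

For $t\ge0$, define
$$\Gamma_2(t):=\log(1+2t),\qquad\Gamma_r(t):=(rt)^{\theta}\ \text{ with }\ \theta:=\frac{r-2}{r+2}\quad(r\ge3).$$

**Contribution.** Our results are as follows.

(i) **Inequality.** For every $M\ge0$ and every $X$ of rank at most $r$, where $r\ge3$,
$$\langle M,X_+\rangle\le C\,\|M\|_2\,\|X_+\|_F^{1-\theta}\,\|X\|_*^{\theta}$$
with an absolute constant $C$. A logarithmic version holds at rank two (Theorem 1).

(ii) **Lower bound.** Suppose that $W$ is updated exactly and that the factor updates do not increase the objective in total. Then $K$ iterations explain at most $C\|M\|_2^2\,\Gamma_r(K)$ of the energy of $M$, apart from a term that measures the size of the start (Theorem 2). This holds for all non-negative regularizers, even if the $(U,V)$-subproblem is solved globally. Theorem 3 extends the bound to NMD-AAPB with convex regularizers and arbitrary extrapolation parameters $\beta_k\le\bar\beta<1$. This includes the value $0.6$ used in [1].

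(iii) **Sharpness.** Fix the rank, the step size and a constant extrapolation parameter. Over all small starts, the least number of iterations in which unregularized NMD-AAPB reaches relative error $1/2$ on $I_n$ is
$$\Theta\big(n^{(r+2)/(r-2)}\big)\ \text{ for }r\ge3,\qquad e^{\Theta(n)}\ \text{ for }r=2$$
(Corollary 2). The exponents at ranks $3$, $4$ and $6$ are $5$, $3$ and $2$. From the start that attains these orders, computing $W$ after the extrapolation and using Nesterov's parameters halves the exponent for $r\ge3$ (Theorem 4).

Section 2 collects notation and known facts. Section 3 describes the algorithms covered. Section 4 proves the lower bounds, and Section 5 gives the matching constructions. Section 6 concludes.

## 2 Preliminaries

Throughout, $M\ge0$ is nonzero and $r\ge2$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. An unmarked norm is Euclidean or Frobenius. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

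The function $\Gamma_r$ is increasing and concave, and $\Gamma_r(0)=0$. Hence $p\,\Gamma_r(b/p)$ is nondecreasing in both $p>0$ and $b\ge0$, and $\Gamma_r(4t)\le4\Gamma_r(t)$. We also have $r\le3\Gamma_r(1)$, because $2\le3\log3$ and $r^4\le3^{r+2}$.

Let $\Pi$ be the projection onto the closed convex set $\mathcal C:=\{W:W_+=M\}$. Thus $\Pi(X)_{ij}=M_{ij}$ if $M_{ij}>0$, and $\Pi(X)_{ij}=\min(0,X_{ij})$ otherwise. For every $W\in\mathcal C$,
$$\langle X-\Pi(X),\Pi(X)-W\rangle\ge0,\qquad\|X-W\|^2\ge\|X-\Pi(X)\|^2+\|\Pi(X)-W\|^2.\tag{2}$$
Since the ReLU function is $1$-Lipschitz, $\|M-X_+\|\le\|X-\Pi(X)\|$.

We use two published results.

**Fact 1** (Motzkin–Straus [9]). If a graph with edge set $\mathcal E$ has independence number $\alpha$, then all vertex weights $w_i\ge0$ satisfy
$$\sum_iw_i^2+2\sum_{\{i,j\}\in\mathcal E}w_iw_j\ge\frac1\alpha\Big(\sum_iw_i\Big)^2.$$

**Fact 2** ([10, Theorem 4.4]). Let $f$ be convex, with a $(1/s)$-Lipschitz gradient and a minimizer $x^*$. Put
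$$t_1=1,\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\qquad\beta_0=0,\qquad\beta_k=\frac{t_k-1}{t_{k+1}}\quad(k\ge1).\tag{3}$$
If $\bar x^k=x^k+\beta_k(x^k-x^{k-1})$ and $x^{k+1}=\bar x^k-s\nabla f(\bar x^k)$, then for $K\ge1$,
$$f(x^K)-f(x^*)\le\frac{2\|x^0-x^*\|^2}{s(K+1)^2}.$$

### 2.1 Bregman proximal gradient method

Write $Y=(U,V)$ and
$$F(Y,W):=\tfrac12\|W-UV\|^2,\qquad H(Y):=H_1(U)+H_2(V),\qquad\Phi:=F+H.$$
For a differentiable function $g$, let $D_g(Y,Y'):=g(Y)-g(Y')-\langle\nabla g(Y'),Y-Y'\rangle$. The Bregman proximal gradient method [11] linearizes $F$ and penalizes the step by $D_\psi$ for a kernel $\psi$. At iteration $k$, the kernel of [1], adapted from [12], is
$$\psi_k(Y):=\tfrac34\|Y\|^4+\tfrac12\|W^{k+1}\|\,\|Y\|^2.$$
In a direction $E=(E_U,E_V)$,
$$\begin{aligned}\nabla^2\psi_k(Y)[E,E]&=(3\|Y\|^2+\|W^{k+1}\|)\|E\|^2+6\langle Y,E\rangle^2,\\ \nabla_Y^2F(Y,W)[E,E]&=\|UE_V+E_UV\|^2+2\langle UV-W,E_UE_V\rangle.\end{aligned}\tag{4}$$
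We have $\|UE_V+E_UV\|\le\|Y\|\|E\|$ and $\|E_UE_V\|_*\le\frac12\|E\|^2$, and likewise $\|UV\|\le\frac12\|Y\|^2$. Hence both functions $\psi_k\pm F(\cdot,W^{k+1})$ are convex. This is the $1$-smooth adaptable property of [1, Proposition 1].

## 3 Algorithm

We first recall the method of [1].

> **Algorithm 1** (NMD-AAPB [1]).
>
> **Input:** $M$, $r$, a step size $\lambda\in(0,1]$, and $Y^{-1}=Y^0$.
>
> **For** $k=0,1,\dots$
>
> 1. Set $W^{k+1}=\Pi(U^kV^k)$.
> 2. Set $\bar Y^k=Y^k+\beta_k(Y^k-Y^{k-1})$, where $\beta_k\in[0,1)$.
> 3. Choose $Y^{k+1}\in\operatorname{argmin}_Y\big\{H(Y)+\langle\nabla_YF(\bar Y^k,W^{k+1}),Y\rangle+\lambda^{-1}D_{\psi_k}(Y,\bar Y^k)\big\}$.

Our main lower bound uses step 1 and only one property of the other two steps.

**Definition 1** (Descent run). Let $Y^0,\dots,Y^K$ be points at which $H$ is finite, and put $X^k=U^kV^k$ and $W^{k+1}=\Pi(X^k)$. These points form a *descent run* if
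$$S_K:=\sum_{k=0}^{K-1}\big[\Phi(Y^k,W^{k+1})-\Phi(Y^{k+1},W^{k+1})\big]\ge0.$$

Every factor update that does not increase $\Phi(\cdot,W^{k+1})$ produces descent runs. Examples are Saul's alternating TSVD algorithm [2], BCD [5], the PPALM method in [1] with descent step sizes, and global minimization over $(U,V)$.

### 3.1 Descent property of NMD-AAPB

For Algorithm 1, define
$$g_k:=\lambda^{-1}\psi_k-F(\cdot,W^{k+1}),\qquad e_0:=0,\qquad e_k:=\lambda^{-1}D_{\psi_{k-1}}(Y^{k-1},Y^k)\quad(k\ge1).$$
Each $g_k$ is convex.

**Proposition 1.** *Let $H(Y^0)<\infty$. The iterates $Y^0,\dots,Y^K$ of Algorithm 1 form a descent run in each of the following cases.*

*(i) $\beta_k=0$ for all $k$.*

*(ii) $H$ is convex and, for all $k<K$,*
$$D_{g_k}(Y^k,\bar Y^k)\le e_k.\tag{5}$$

*In case (ii), $S_K\ge e_K$.*

*Proof.* Up to a constant, step 3 minimizes
$$m_k(Y):=\Phi(Y,W^{k+1})+D_{g_k}(Y,\bar Y^k)\ge\Phi(Y,W^{k+1}).$$
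In case (i), $m_k(Y^k)=\Phi(Y^k,W^{k+1})$, so every term of $S_K$ is non-negative.

In case (ii), $m_k-\lambda^{-1}\psi_k$ is convex. The optimality of $Y^{k+1}$ then gives $m_k(Y^k)\ge m_k(Y^{k+1})+e_{k+1}$. Consequently,
$$\Phi(Y^k,W^{k+1})-\Phi(Y^{k+1},W^{k+1})\ge e_{k+1}-D_{g_k}(Y^k,\bar Y^k)\ge e_{k+1}-e_k.$$
Summing over $k<K$ gives $S_K\ge e_K\ge0$. ∎

**Remark 1.** Since $D_{g_k}\le(1+\lambda^{-1})D_{\psi_k}$, condition (5) follows from
$$(1+\lambda)D_{\psi_k}(Y^k,\bar Y^k)\le D_{\psi_{k-1}}(Y^{k-1},Y^k).$$
This is implied by the safeguard in [1, Assumption 2], when each distance is taken with the kernel of its own iteration. The experiments in [1] use a constant $\beta_k$ without checking the safeguard. Theorem 3 treats that case.

## 4 Lower bound analysis

We make one assumption on the model.

**Assumption 1.** The regularizer $H$ takes values in $[0,+\infty]$, and
$$\Delta:=\|U^0V^0\|_F^2+H(Y^0)<\infty.$$

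The Tikhonov, $\ell_1$ and graph regularizers of [1] are non-negative, as are the indicator functions of sparsity and sign constraints. The number $\Delta$ measures the size of the start. If $H=0$, it depends only on the product $U^0V^0$.

We begin with a packing lemma. Separating pairs of vectors through their sums is an idea of Minty [13], and it also appears in Dudley's approximation of convex bodies [14]. Here we rescale the two vectors independently. This saves two dimensions, which is what produces the sharp exponent.

**Lemma 1.** *Let $r\ge3$ and $0<\delta\le1$. Let $x_i,y_i\in\mathbb R^r$, $1\le i\le N$, be unit vectors with*
$$\delta\le\langle x_i,y_i\rangle\le2\delta,\qquad\langle x_i,y_j\rangle\le\delta/8\quad(i\ne j).$$
*Then $N\le5^r\delta^{-(r-2)/2}$.*

*Proof.* Let $T_i:=\{ax_i+by_i:a,b\in[1,2]\}$. For $i\ne j$ and $a,b,a',b'\in[1,2]$, put $p=ax_i-a'x_j$ and $q=by_i-b'y_j$. Then
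$$\|p+q\|^2\ge4\langle p,q\rangle\ge4\big(2\delta-2\cdot4\cdot\delta/8\big)=4\delta.$$
Thus distinct sets $T_i$ are at distance at least $2\sqrt\delta$.

Suppose $\delta>1/4$. The open balls of radius $1/2$ about the points $x_i+y_i$ are disjoint and lie in the ball of radius $5/2$. Hence $N\le5^r$.

Suppose $\delta\le1/4$. Each $T_i$ is then a parallelogram of area at least $\sqrt3/2$, and its points have squared norm at most $12$. The sets
$$\{z+\zeta:\ z\in T_i,\ \zeta\perp x_i,\ \zeta\perp y_i,\ \|\zeta\|<\sqrt\delta\}$$
are disjoint and lie in the ball of radius $7/2$. The unit balls of $\mathbb R^r$ and $\mathbb R^{r-2}$ have volume ratio $2\pi/r$. Comparing volumes gives
$$N\le\frac{4\pi}{\sqrt3\,r}\Big(\frac72\Big)^r\delta^{-(r-2)/2}\le5^r\delta^{-(r-2)/2}.\qquad∎$$

**Theorem 1** (Interpolation inequality). *Let $M\ge0$ and $X$ be $m\times n$ matrices with $\operatorname{rank}X\le r$ and $X_+\ne0$.*

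*(i) If $r\ge3$, then*
$$\langle M,X_+\rangle\le C\,\|M\|_2\,\|X_+\|_F^{1-\theta}\,\|X\|_*^\theta.$$

*(ii) If $r\ge2$, then*
$$\langle M,X_+\rangle^2\le C\,\|M\|_2^2\,\|X_+\|_F^2\;\Gamma_r\big(\|X\|_F^2/\|X_+\|_F^2\big).$$

*Proof.* Put $P=\|X_+\|_F$. Steps 1 and 2 bound the trace of a square matrix $X$. Step 3 reduces the theorem to these bounds.

*Step 1: the trace for $r\ge3$.* We prove
$$\operatorname{Tr}X\le CP^{1-\theta}\|X\|_*^\theta.\tag{6}$$
By the singular value decomposition, $X_{ij}=\langle u_i,v_j\rangle$ for vectors in $\mathbb R^r$ with
$$\sum_i\|u_i\|^2=\sum_i\|v_i\|^2=\|X\|_*.$$
Only indices with $X_{ii}>0$ need to be considered. For these, put
$$x_i=\frac{u_i}{\|u_i\|},\qquad y_i=\frac{v_i}{\|v_i\|},\qquad w_i=\|u_i\|\|v_i\|,\qquad\rho_i=\frac{\|u_i\|}{\|v_i\|}.$$
For $a\in\mathbb Z$ and $\delta\in\{\frac12,\frac14,\dots\}$, let $J_{a,\delta}$ consist of the indices with
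$$2^a\le\rho_i<2^{a+1},\qquad\delta<\langle x_i,y_i\rangle\le2\delta.$$
Since $w_i=\|u_i\|^2/\rho_i=\rho_i\|v_i\|^2$,
$$\sum_\delta\sum_{i\in J_{a,\delta}}w_i\le\nu_a:=2^{1-|a|}\|X\|_*.\tag{7}$$

Join distinct $i,j\in J_{a,\delta}$ by an edge if $\max\{\langle x_i,y_j\rangle,\langle x_j,y_i\rangle\}>\delta/8$. By Lemma 1, this graph has independence number at most $5^r\delta^{-(r-2)/2}$. Within the class,
$$\|u_i\|^2\|v_j\|^2=w_iw_j\rho_i/\rho_j\ge w_iw_j/2.$$
Hence every edge satisfies
$$(X_{ij})_+^2+(X_{ji})_+^2\ge\delta^2w_iw_j/128,$$
and every vertex satisfies $X_{ii}^2\ge\delta^2w_i^2$. Fact 1 gives
$$P^2\ge\frac{\delta^2}{256}\cdot5^{-r}\delta^{(r-2)/2}\Big(\sum_{i\in J_{a,\delta}}w_i\Big)^2.$$
Because $X_{ii}\le2\delta w_i$, it follows that
$$\sum_{i\in J_{a,\delta}}X_{ii}\le32\cdot5^{r/2}P\,\delta^{-(r-2)/4}.\tag{8}$$

Fix $a$ and $t>0$. We use (7) for the classes with $\delta\le t$ and (8) for those with $\delta>t$. The bounds from (8) form a geometric series, and $32/(1-2^{-1/4})<202$. Therefore
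$$\sum_\delta\sum_{i\in J_{a,\delta}}X_{ii}\le2t\nu_a+202\cdot5^{r/2}P\,t^{-(r-2)/4}.$$
For $t=25(P/\nu_a)^{4/(r+2)}$, the right side equals $1060\,P^{1-\theta}\nu_a^\theta$. Since $1/5\le\theta<1$, we have $\sum_a\nu_a^\theta\le C\|X\|_*^\theta$. This proves (6).

*Step 2: the trace for $r=2$.* We prove
$$\operatorname{Tr}X\le8\sqrt3\,P\sqrt{\Gamma_2(\|X\|_F^2/P^2)}.\tag{9}$$
Write $X_{ij}=\langle u_i,v_j\rangle$ with vectors in $\mathbb R^2$ such that $\sum\|v_j\|^2\le2$ and $\sum\|u_i\|^2=\|X\|_F^2$.

There are eight orthonormal bases $(e,e')$ made of signed coordinate vectors. Assign each index with $X_{ii}>0$ to one of them for which
$$v_i=c_i(e+t_ie'),\qquad c_i>0,\qquad|t_i|\le1,\qquad\langle u_i,e'\rangle\ge0.$$
Consider one of the eight classes, and number its indices so that $t_1\ge t_2\ge\cdots$. Put
$$h_i=X_{ii}/c_i,\qquad s_i=\sum_{j\le i}c_j^2\le2,\qquad\epsilon=P^2/\|X\|_F^2.$$
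For $j\le i$,
$$X_{ij}=c_j\langle u_i,e+t_je'\rangle\ge c_jh_i>0.$$
Hence $\sum_ih_i^2s_i\le P^2$. Also $h_i^2\le2\|u_i\|^2$, so $\epsilon\sum_ih_i^2\le2P^2$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_ih_ic_i\Big)^2\le3P^2\sum_i\frac{c_i^2}{s_i+\epsilon}\le3P^2\int_0^2\frac{ds}{s+\epsilon}=3P^2\,\Gamma_2(1/\epsilon).$$
Adding the eight classes proves (9).

*Step 3: general $M$.* Let $B$ be an $m\times n$ matrix with positive entries, and let $\sigma=\|B\|_2$. By the Perron–Frobenius theorem, there are positive vectors $p,q$ with $Bq=\sigma p$ and $B^Tp=\sigma q$. As in Schur's test, put
$$a_{ij}=\frac{B_{ij}q_j}{\sigma p_i},\qquad b_{ij}=\frac{B_{ij}p_i}{\sigma q_j},\qquad\text{so that}\quad\sum_ja_{ij}=\sum_ib_{ij}=1.$$
Define a square matrix of order $mn$ by
$$\widetilde X_{(i,j),(k,l)}:=\sqrt{a_{ij}}\;X_{il}\,\sqrt{b_{kl}}.$$
It has the form $O_1XO_2^T$, where $O_1$ and $O_2$ have orthonormal columns. Thus $\widetilde X$ and $X$ have the same nonzero singular values. Direct summation gives
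$$\|\widetilde X_+\|_F=\|X_+\|_F,\qquad\operatorname{Tr}\widetilde X=\langle B,X\rangle/\|B\|_2.$$
Applying (6) or (9) to $\widetilde X$ bounds $\langle B,X\rangle$ by $\|B\|_2$ times the corresponding right side for $X$. By continuity, this holds for all $B\ge0$.

Take $B_{ij}=M_{ij}$ where $X_{ij}>0$, and $B_{ij}=0$ elsewhere. Then $\langle B,X\rangle=\langle M,X_+\rangle$. Moreover $\|B\|_2\le\|M\|_2$, because $0\le B\le M$. This proves (i), and (ii) for $r=2$. For $r\ge3$, (ii) follows from (i) and $\|X\|_*^2\le r\|X\|_F^2$. ∎

**Remark 2.** If $\|M-X_+\|\le\frac12\|M\|$, then $\langle M,X_+\rangle\ge\frac12\|M\|^2$ and $\|X_+\|\le\frac32\|M\|$. For $r\ge3$, Theorem 1 gives
$$\|X\|_*\ge c\,\|M\|_2\operatorname{sr}(M)^{r/(r-2)}.$$
Thus the cubic growth computed in [8] is unavoidable for all rank-three decompositions of $I_n$, including approximate and nonsymmetric ones.

We now apply the inequality to the iterates. Write
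$$G_K:=\|M\|_2^2\,\Gamma_r(K).$$

**Theorem 2** (Lower bound for descent runs). *Under Assumption 1, every descent run of length $K\ge1$ satisfies*
$$\|M\|_F^2-\|M-X^K_+\|_F^2\le C\big(G_K+\sqrt{G_K\Delta}\big).$$

*Proof.* Put $N^k:=W^{k+1}-M$ and $A^k:=X^k-N^k$. The matrix $N^k$ consists of the negative entries of $X^k$ at the zeros of $M$, and $A^k$ consists of the remaining entries. Therefore
$$\|X^k\|^2=\|A^k\|^2+\|N^k\|^2,\qquad X^k_+=A^k_+,\qquad X^k-W^{k+1}=A^k-M.$$
The values $\Phi_k:=\Phi(Y^k,W^{k+1})$ satisfy
$$2\Phi_k=\|M\|^2-2\langle M,X^k\rangle+\|A^k\|^2+2H(Y^k).$$
At $k=0$ we use
$$2|\langle M,X^0\rangle|\le2\sqrt r\,\|M\|_2\|X^0\|\le r\|M\|_2^2+\|X^0\|^2.$$
At $k=K$ we use $H\ge0$ and $\langle M,X^K\rangle\le\tau:=\langle M,X^K_+\rangle$. Together these give
$$2(\Phi_0-\Phi_K)+\|A^K\|^2\le Q_K:=2\Delta+r\|M\|_2^2+2\tau.$$

By (2), each update of the slack variable satisfies
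$$\Phi(Y^k,W^k)-\Phi(Y^k,W^{k+1})\ge\tfrac12\|W^{k+1}-W^k\|^2\qquad(k\ge1).$$
The sum of the left sides for $1\le k\le K$, plus $S_K$, equals $\Phi_0-\Phi_K$. Hence
$$2S_K+\sum_{k=1}^K\|W^{k+1}-W^k\|^2+\|A^K\|^2\le Q_K.\tag{10}$$

All terms on the left of (10) are non-negative. In particular, $\|X^K_+\|^2\le Q_K$. By the Cauchy–Schwarz inequality,
$$\|N^K-N^0\|^2=\|W^{K+1}-W^1\|^2\le KQ_K.$$
Since $2\|N^0\|^2\le2\Delta\le Q_K$,
$$\|X^K\|^2\le\|A^K\|^2+2\|N^0\|^2+2\|N^K-N^0\|^2\le4KQ_K.$$
Theorem 1(ii) and the properties of $\Gamma_r$ from Section 2 now give
$$\tau^2\le C\|M\|_2^2\,Q_K\Gamma_r(4K)\le CG_K(2\Delta+3G_K+2\tau).$$
This also holds trivially if $X_+^K=0$. Solving the quadratic inequality, we obtain
$$\tau\le C\big(G_K+\sqrt{G_K\Delta}\big),\qquad Q_K\le C_1(G_K+\Delta),\tag{11}$$
where $C_1$ is an absolute constant. Finally,
$$\|M\|^2-\|M-X_+^K\|^2=2\tau-\|X^K_+\|^2\le2\tau.\qquad∎$$

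Next we remove the safeguard. The point is that (5) holds automatically for as long as the bound in (11) is small compared with $\|M\|_F^2$.

**Theorem 3** (Lower bound for Algorithm 1). *Suppose that Assumption 1 holds, $H$ is convex, and $0\le\beta_k\le\bar\beta<1$ for all $k$. The parameters $\beta_k$ may be chosen adaptively. Then for every $\lambda\in(0,1]$ and $K\ge1$, Algorithm 1 satisfies*
$$\|M\|_F^2-\|M-X^K_+\|_F^2\le\frac{C\,(G_K+\Delta)}{(1-\bar\beta)^2}.$$

*Proof.* Put $\eta=(1-\bar\beta)/10$. If $C_1(G_K+\Delta)>\eta^2\|M\|^2$, the claim holds because its left side is at most $\|M\|^2$. We may therefore assume
$$C_1(G_K+\Delta)\le\eta^2\|M\|^2.$$
By Proposition 1 and Theorem 2, it suffices to prove (5) for every $k<K$.

For $k=0$, both sides of (5) vanish. Let $1\le k<K$, and suppose (5) holds at all smaller indices. Then $Y^0,\dots,Y^k$ is a descent run with $S_k\ge e_k$. Put
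$$w=\|W^k\|\ge\|M\|,\qquad E=Y^k-Y^{k-1}.$$
By (11), $Q_k\le\eta^2w^2$. The kernel $\psi_{k-1}$ is $w$-strongly convex, so $w\|E\|^2\le2\lambda e_k\le2S_k$. Thus (10) and the definition of $Q_k$ give
$$\|E\|^2\le\eta^2w,\qquad\|W^{k+1}\|\le(1+\eta)w,\qquad\|A^k-M\|_2\le2\eta w.\tag{12}$$

Let $Y_t=(U_t,V_t):=Y^k+tE$ and $q(t):=\nabla^2\psi_{k-1}(Y_t)[E,E]$. By (4), $\sqrt{q(t)}$ is the norm of the vector
$$\big(\sqrt3\,\|E\|Y_t,\ \sqrt w\,\|E\|,\ \sqrt6\,\langle Y_t,E\rangle\big).$$
Hence, for $|t|\le1$,
$$\big|\sqrt{q(t)}-\sqrt{q(0)}\big|\le3\|E\|^2\le3\eta\sqrt{q(0)}.$$
Taylor's formula on the segment from $Y^k$ to $Y^{k-1}$ yields
$$\lambda e_k\ge\tfrac12(1-3\eta)^2q(0).\tag{13}$$

Now let $t\in[0,1]$. By (12),
$$\nabla^2\psi_k(Y_t)[E,E]\le(1+\eta)(1+3\eta)^2q(0),$$
and
$$\|U_tV_t-W^{k+1}\|_2\le\|A^k-M\|_2+\|Y^k\|\|E\|+\tfrac12\|E\|^2\le3\eta(\|Y^k\|^2+w).$$
The second estimate and (4) give $-\nabla_Y^2F(Y_t,W^{k+1})[E,E]\le3\eta\,q(0)$. Taylor's formula on the segment from $\bar Y^k$ to $Y^k$ then yields
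$$\lambda D_{g_k}(Y^k,\bar Y^k)\le\tfrac12\bar\beta^2\big[(1+\eta)(1+3\eta)^2+3\eta\big]q(0).$$
The bracket equals $1+10\eta+15\eta^2+9\eta^3$, which is at most $e^{10\eta}$. Since $\bar\beta=1-10\eta\le e^{-10\eta}$,
$$\bar\beta^2e^{10\eta}\le1-10\eta\le(1-3\eta)^2.$$
Comparison with (13) proves (5) at index $k$ and closes the induction. ∎

**Corollary 1** (Iteration count). *There is an absolute constant $c>0$ with the following property. Suppose that $K\ge1$ and $\mathrm{Tol}_K\le1/2$, and that one of the following holds.*

*(a) The hypotheses of Theorem 2 hold and $\Delta\le\|M\|_F^2$. In this case put $\kappa=1$.*

*(b) The hypotheses of Theorem 3 hold and $\Delta\le c\kappa\|M\|_F^2$, where $\kappa=(1-\bar\beta)^2$.*

*Then*
$$K\ge\frac cr\big(\kappa\operatorname{sr}(M)\big)^{\frac{r+2}{r-2}}\quad(r\ge3),\qquad K\ge\frac{e^{c\kappa\operatorname{sr}(M)}-1}{2}\quad(r=2).$$

*Proof.* The left side in Theorems 2 and 3 is at least $\frac34\|M\|_F^2$. For $c$ small enough, both cases give $G_K\ge c'\kappa\|M\|_F^2$ with an absolute constant $c'>0$. Equivalently, $\Gamma_r(K)\ge c'\kappa\operatorname{sr}(M)$. Now invert $\Gamma_r$, using $1/\theta\le5$. ∎

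**Remark 3.**

(i) If $H=0$ and $X^0$ is the rank-$r$ TSVD of $M$, then $\Delta\le r\|M\|_2^2\le3G_K$. The terms involving $\Delta$ can then be dropped from Theorems 2 and 3.

(ii) A graph term $\frac{\mu_0}2\operatorname{Tr}(U^TLU)$, with $L$ a graph Laplacian, may instead be linearized together with $F$. One then adds $\mu_0\|L\|_F$ to the weight $\|W^{k+1}\|$ in the kernel, as in [1, Table 2]. The proofs of Proposition 1 and Theorem 3 still apply. The term is convex and is subtracted in $g_k$, and $w$ only becomes larger.

## 5 Closed-form constructions

In this section $H=0$ and $r\le n$. We show that Algorithm 1 attains the orders in Corollary 1. We also consider the *reordered algorithm*, which performs step 2 first, uses the parameters (3), and then sets $W^{k+1}=\Pi(\bar U^k\bar V^k)$.

Let $Z\in\mathbb R^{r\times n}$ have orthonormal rows, and start from
$$U^0=0,\qquad V^0=\Lambda Z.\tag{14}$$
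This start has $\Delta=0$ for every $\Lambda>0$. For large $\Lambda$ the factor $V$ hardly moves, and the iteration approaches a method for a convex problem.

**Proposition 2.** *Suppose that the rows of $X^*$ lie in the row space of $Z$. Put $R^*=X^*-\Pi(X^*)$, and fix $K\ge1$.*

*(i) For Algorithm 1 with a constant $\beta_k=\beta\in[0,1)$ and the start (14),*
$$\lim_{\Lambda\to\infty}\ \min_{0\le k\le K}\|M-X^k_+\|^2\le4\|R^*\|^2+\frac{6r\,(\|X^*\|^2+\|M\|^2)}{\lambda(K+1)}.$$

*(ii) If $R^*=0$, the reordered algorithm with the start (14) satisfies*
$$\lim_{\Lambda\to\infty}\|M-X^K_+\|^2\le\frac{12r\,\|X^*\|^2}{\lambda(K+1)^2}.$$

*Proof.* We first identify the limit. At iteration $k$, put
$$w=\|W^{k+1}\|,\qquad h=3\|\bar Y^k\|^2+w,\qquad\widetilde Y=\bar Y^k-\frac\lambda h\nabla_YF(\bar Y^k,W^{k+1}).$$
The optimality condition of step 3 is $(3\|Y^{k+1}\|^2+w)Y^{k+1}=h\widetilde Y$. Thus $Y^{k+1}=\chi\widetilde Y$, where $\chi$ is the positive root of
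$$3\|\widetilde Y\|^2\chi^3+w\chi=h.$$

We claim that for each fixed $k$, as $\Lambda\to\infty$, the matrix $\Lambda U^k$ converges and $V^k/\Lambda\to Z$. This holds for $k=-1$ and $k=0$. If it holds up to $k$, then $w$ stays bounded and $h/\Lambda^2\to3r$. With $\bar R=\bar U^k\bar V^k-W^{k+1}$,
$$\Lambda\widetilde U=\Lambda\bar U^k-\frac{\lambda\Lambda^2}{h}\bar R\Big(\frac{\bar V^k}{\Lambda}\Big)^T,\qquad\frac{\widetilde V}\Lambda=\frac{\bar V^k}\Lambda-\frac{\lambda}{h\Lambda}(\bar U^k)^T\bar R.$$
The first expression converges and the second tends to $Z$. Hence $\chi\to1$, and the claim follows by induction.

For the rest of the proof, $X^k$ and $W^{k+1}$ denote the limits. With $s=\lambda/(3r)$, they satisfy $X^{-1}=X^0=0$ and
$$X^{k+1}=\bar X^k-s(\bar X^k-W^{k+1})Z^TZ,\qquad\bar X^k=X^k+\beta_k(X^k-X^{k-1}).\tag{15}$$
All $X^k$ lie in the subspace $\mathcal L=\{X:XZ^TZ=X\}$, which contains $X^*$.

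For the reordered algorithm, $W^{k+1}=\Pi(\bar X^k)$. Then (15) is the method of Fact 2 for the convex function $\frac12\|X-\Pi(X)\|^2$ on $\mathcal L$. The gradient of this function is $1$-Lipschitz, and $s\le1$. This proves (ii).

For (i), put
$$R^k=X^k-\Pi(X^k),\qquad b=\beta(1-s),\qquad t=\frac{s}{1-b}\in[s,1].$$
Recursion (15) becomes the heavy-ball iteration
$$X^{k+1}=X^k+b(X^k-X^{k-1})-sR^kZ^TZ.$$
Following [15], set $\widehat X^k=X^k+\frac b{1-b}(X^k-X^{k-1})$, so that $\widehat X^{k+1}=\widehat X^k-tR^kZ^TZ$. By (2),
$$\begin{aligned}\langle R^k,X^k-X^*\rangle&\ge\langle R^k,R^k-R^*\rangle\ge\tfrac34\|R^k\|^2-\|R^*\|^2,\\ \langle R^k,X^k-X^{k-1}\rangle&\ge\langle R^k,R^k-R^{k-1}\rangle\ge\tfrac12\big(\|R^k\|^2-\|R^{k-1}\|^2\big).\end{aligned}$$
Expanding the square and using $t^2\le t$, we obtain
$$\|\widehat X^{k+1}-X^*\|^2\le\|\widehat X^k-X^*\|^2-\frac t2\|R^k\|^2+2t\|R^*\|^2-\frac{tb}{1-b}\big(\|R^k\|^2-\|R^{k-1}\|^2\big).$$
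We sum over $0\le k\le K$. Since $\widehat X^0=0$ and $R^{-1}=-M$,
$$\sum_{k=0}^K\|R^k\|^2\le4(K+1)\|R^*\|^2+\frac2t\|X^*\|^2+\frac{2b}{1-b}\|M\|^2.$$
Both $1/t$ and $b/(1-b)$ are at most $1/s$. Together with $\|M-X^k_+\|\le\|R^k\|$, this proves (i). ∎

**Theorem 4** (Matching upper bounds). *Let $H=0$, $2\le r\le n$, $\lambda\in(0,1]$, $\beta\in[0,1)$ and $\varepsilon\in(0,1)$. Let $M\in\mathbb R^{m\times n}$ have at most one positive entry in each row. There is a matrix $Z$, depending only on $n$, $r$ and $\varepsilon$, such that the following hold for the start (14) and all sufficiently large $\Lambda$.*

*(i) If $r\ge3$, Algorithm 1 with $\beta_k=\beta$ reaches $\mathrm{Tol}_k\le\varepsilon$ for some*
$$k\le\frac{102\,r}{\lambda\varepsilon^2}\,n^{\frac{r+2}{r-2}}.$$

*(ii) If $r=2$, it does so for some $k\le48\,n^3(6/\varepsilon)^{2n}/(\lambda\varepsilon^2)$.*

*(iii) If $r\ge3$, the reordered algorithm does so for some*
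$$k\le\frac{14}{\varepsilon}\sqrt{\frac r\lambda}\;n^{\frac{r+2}{2(r-2)}}.$$

*Proof.* In each case we construct a matrix $\Omega\in\mathbb R^{n\times n}$ of rank at most $r$. We choose $Z$ so that its row space contains that of $\Omega$, and we put $X^*=M\Omega$. Every row of $X^*$ is then a non-negative multiple of a row of $\Omega$. Let $K$ be the integer part of the stated bound. It suffices to show that the estimate in Proposition 2 is strictly smaller than $\varepsilon^2\|M\|^2$.

Let $r\ge3$ and $d=n^{-1/(r-2)}$. Take a maximal set of points at mutual distance at least $d$ in the unit ball of $\mathbb R^{r-2}$. The balls of radius $d$ about these points cover the unit ball, so there are at least $d^{-(r-2)}=n$ points. Choose $z_1,\dots,z_n$ among them, and set
$$\Omega_{ij}=1-\|z_i-z_j\|^2/d^2.$$
Expanding the squared distance shows that $\operatorname{rank}\Omega\le r$. Moreover, $\Omega_+=I_n$ and $|\Omega_{ij}|\le4/d^2$. Hence $R^*=0$ and
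$$\|X^*\|^2\le16\,n\,d^{-4}\|M\|^2=16\,n^{\frac{r+2}{r-2}}\|M\|^2.$$
Since $6\cdot17=102$ and $12\cdot16<14^2$, Proposition 2 gives (i) and (iii).

Let $r=2$ and $q=\varepsilon/6$. Set
$$\Omega_{ij}=(1+i-j)\,q^{\,i-j}.$$
This matrix has rank at most two, unit diagonal, and non-positive entries above the diagonal. Therefore
$$\|R^*\|^2\le\|M\|^2\sum_{l\ge1}(1+l)^2q^{2l}\le\|M\|^2\sum_{l\ge1}(4q^2)^l\le\frac{\varepsilon^2}8\|M\|^2.$$
Also $\|X^*\|^2\le n^3q^{-2n}\|M\|^2$. In Proposition 2(i), the first term is thus at most $\frac12\varepsilon^2\|M\|^2$, and the second is strictly smaller than $\frac12\varepsilon^2\|M\|^2$. This proves (ii). ∎

**Corollary 2** (Best-case complexity on the identity). *Fix $r\ge2$, $\lambda\in(0,1]$, $\beta\in[0,1)$ and $\varepsilon\in(0,\frac12]$. Apply Algorithm 1 to $M=I_n$ with $H=0$ and $\beta_k=\beta$. Let $K_r(n)$ be the least number of iterations that gives relative error at most $\varepsilon$, minimized over all starts with*
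$$\|U^0V^0\|_F^2\le c(1-\beta)^2n,$$
*where $c<1/4$ is the constant of Corollary 1. Then, as $n\to\infty$,*
$$K_r(n)=\Theta\big(n^{\frac{r+2}{r-2}}\big)\quad(r\ge3),\qquad\log K_2(n)=\Theta(n).$$

*Proof.* Since $c<1/4$, every such start has $\mathrm{Tol}_0>1/2$. We have $\operatorname{sr}(I_n)=n$, so Corollary 1(b) gives the lower bounds. Theorem 4 gives the upper bounds. ∎

**Remark 4.** For fixed $r\ge3$, Corollary 2 shows that the exponent $\theta$ cannot be lowered in Theorem 3. Taking $\beta=0$ shows the same for Theorem 2, and the matrices $\Omega$ show it for Theorem 1(i). By Theorem 4(iii), the descent hypothesis cannot be dropped from Theorem 2.

## 6 Conclusion

Alternating algorithms for ReLU-based matrix decomposition are limited by two facts. A low-rank matrix that fits data of large stable rank must have very large negative entries. With an exact update of the slack variable and descent in the factors, these entries grow at most like the square root of the iteration count. From a small start, this forces a number of iterations of order at least $\operatorname{sr}(M)^{(r+2)/(r-2)}/r$ on every data matrix when $r\ge3$. The $\mathcal O(1/K)$ stationarity rate of [1] therefore has no dimension-free counterpart for the relative error, even when an exact decomposition exists. A better kernel or a more accurate solution of the factor subproblem cannot change the exponent.

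Some questions remain. The lower and upper bounds on the identity differ by a factor of order $r^2$, and the upper bounds use a specially chosen unbalanced start. Outside descent runs, our lower bounds do not cover parameters $\beta_k$ tending to one, extrapolation with nonconvex regularizers, or methods that extrapolate $W$ itself [3, 4]. Theorem 4(iii) shows that letting the extrapolation reach $W$ can halve the exponent. We do not know whether this gain can be guaranteed from a generic start.
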